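# One real number per weight: the sequence capacity of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a sequence a recurrent network with $n$ neurons can store. The network runs without input and must reproduce an arbitrary real sequence exactly through an affine readout. Counting parameters limits the length to $n^2+3n+1$. We prove that length $n^2-O(n^{3/2}\sqrt{\log n})$ is attained for a class of non-polynomial activations that includes tanh, GELU and ReLU. Hence $(1+o(1))\sqrt T$ neurons are necessary and sufficient to generate every sequence of length $T$. With $q=o(\sqrt n)$ outputs, the capacity is $(1+o(1))n^2/q$. We also determine the local capacity exactly. For an analytic activation, the first $n^2+3n+1$ scalar outputs are generically independent functions of the parameters, unless the activation is a shifted monomial or an exponential.

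## 1 Introduction

Recurrent networks are routinely trained to produce prescribed time series, both in machine learning and as models of motor control [15]. How much can such a network store? This is the recurrent form of the memory capacity problem of Cover [5] and Baum [2]. A linear network with $n$ neurons stores at most $2n+1$ real values, although it has $n^2$ weights. For nonlinear recurrent networks, Collins, Sohl-Dickstein and Sussillo [4] found experimentally that the information stored about a task is proportional to the number of parameters. To our knowledge, it has not been determined whether a network can store a full real value for each of its weights.

Several results concern threshold units and binary patterns. Murer and Loeliger [14] memorize random firing sequences in which every neuron is prescribed. Lu and Wu [10] generate sequences of length $T$ with $T-1$ hidden neurons. Discrete labels can also be packed into few parameters by bit extraction [16]. Exact real values admit no such packing, so the number of parameters is the right benchmark for them.

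The closest results for real values are feedforward. Huang [8] and Yun, Sra and Jadbabaie [17] fit order $n^2$ labels with $n$ sigmoid or ReLU neurons. For general non-polynomial activations, Madden [11] fits about $n^2/8$ labels at generic inputs and shows that layered networks cannot exceed about $n^2/2$. Feeding a small clock into a feedforward memorizer produces a sequence generator, so the order $n^2$ is expected. The full count is out of reach by this route, because an acyclic circuit has only half of the possible connections. Moreover, the passage from local to arbitrary labels in [11, 12] duplicates neurons, which loses another constant factor.

We start from an idea of Boob and Lan [3]. The Jacobian of a two-layer network is made of rank-one matrices $h'(Wu)u^T$. They argue that these are linearly independent for generic data unless $h$ satisfies a first-order differential equation, and that this independence turns a first-order condition into an exact fit. In a recurrent network there are no data to choose, since the vector $u$ is the network's own previous state. We therefore design a trajectory along which the same matrices are independent.

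Our results go beyond earlier work in three respects. First, the leading constant is optimal, so both directions of almost every pair of neurons carry independent information. Second, the constant is the same for all the usual activations and extends to vector outputs. Third, for analytic activations we find the generic rank of the Jacobian exactly. It follows that one scalar trajectory, of length equal to the number of parameters, determines the network locally. The classical identifiability theorem of Albertini and Sontag [1] instead uses the response to external inputs.

## 2 Notation and Problem of Interest

Scalar functions act on vectors coordinatewise, $x[i]$ is the $i$-th entry of $x$, and $e_i$ is a standard basis vector. We write $\zeta_p=e^{2\pi\sqrt{-1}/p}$. "Almost every" refers to Lebesgue measure.

A recurrent network with $n$ neurons, $q$ outputs and activation $h:\mathbb R\to\mathbb R$ is the system
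$$x_t=h(Wx_{t-1}+b),\qquad y_t=Cx_t+c,\qquad t=0,1,2,\dots \tag{2.1}$$
Its parameter $\theta=(W,b,C,c,x_{-1})$ has
$$P=n^2+(q+2)n+q$$
entries. Put $Y_T(\theta)=(y_0,\dots,y_{T-1})\in\mathbb R^{qT}$. We wish to determine the *sequence capacity*
$$\operatorname{cap}_h(n,q)=\max\{T: Y_T \text{ is onto } \mathbb R^{qT}\}.$$

Throughout, $h$ is locally Lipschitz. Then so is $Y_T$, and its image has Hausdorff dimension at most $P$. The image is therefore null when $qT>P$, and
$$\operatorname{cap}_h(n,q)\le P/q. \tag{2.2}$$

## 3 The basic idea and the Construction

Suppose for the moment that a set $I$ of *memory neurons* receives an external signal $g(t)\in\mathbb R^I$ and is coupled by a small matrix $X$:
$$x_t=h\big(g(t)+Xx_{t-1}\big),\qquad x_{-1}=h(g(-1)). \tag{3.1}$$
Split $I$ into classes $I_0,\dots,I_{q-1}$, and let output $o$ be the sum of the neurons in $I_o$. At $X=0$, the derivative of this output with respect to $X[i,i']$ vanishes unless $i\in I_o$. In that case it is
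$$D_o[t,(i,i')]=h'(g_i(t))\,h(g_{i'}(t-1)). \tag{3.2}$$
This is the matrix of [3], with the previous state as the data point.

We need three properties.

1. Each $D_o$ has full row rank, so that small changes of $X$ move the output in every direction.
2. The output at $X=0$ is constant in time. We can then subtract it and magnify the rest.
3. A few additional neurons can produce $g$.

We arrange the memory neurons in rings and send a travelling wave around each ring. A rotation preserves the sum over a ring, which gives the second property without duplicating neurons. Ring lengths are primes, so different pairs of lengths produce different frequencies. Coprime periods are familiar from residue codes for grid cells [6].

There is one obstacle. The connections from one ring to another produce the same frequencies as the connections back. We separate them by moving the waves unevenly. For $q=1$, each wave simply advances at every second step.

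Fix $L=2q$ and a finite set $\mathcal P$ of at least two primes, all larger than $L$. Let
$$I=\{(p,o,j):p\in\mathcal P,\ 0\le o<q,\ j\in\mathbb Z/p\},$$
and let $I_o$ consist of the triples with middle entry $o$. Write each integer time as $t=L\tau+s$ with $0\le s<L$, and define
$$d_o(t)=\tau+os,\qquad \gamma_p(j)=\beta_p+\operatorname{Re}(a_p\zeta_p^{\,j}),\qquad g_{(p,o,j)}(t)=\gamma_p\big(d_o(t)-j\big).$$
The numbers $\beta_p\in\mathbb R$ and $a_p\in\mathbb C$ will be chosen in Lemma 4.1. For all $t$ and $o$,
$$\sum_{i\in I_o}h(g_i(t))=\sum_{p\in\mathcal P}\sum_{j\in\mathbb Z/p}h(\gamma_p(j))=:m_0. \tag{3.3}$$

To produce $g$, consider $v^p_t=\zeta_p^\tau e_s\in\mathbb C^L$, with coordinates indexed from $0$. It evolves by the linear map that sends $e_s$ to $e_{s+1}$ for $s<L-1$, and $e_{L-1}$ to $\zeta_pe_0$. Moreover,
$$\zeta_p^{d_o(t)}=\sum_{s'=0}^{L-1}\zeta_p^{os'}v_t^p[s'].$$
Stack the real and imaginary parts of the $v_t^p$ into $v_t\in\mathbb R^{4q|\mathcal P|}$. There are then real matrices $R,U$ and a vector $\beta$ such that
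$$v_t=Rv_{t-1},\qquad g(t)=\beta+Uv_{t-1}. \tag{3.4}$$
We imitate this linear system with neurons run at small amplitude, a standard device (see, for example, [9]).

> **Construction 1.** Fix a point $\bar z$ at which $h'(\bar z)$ exists and is nonzero. Take $\delta>0$, $\rho>0$ and $X\in\mathbb R^{I\times I}$.
>
> 1. Use $4q|\mathcal P|$ clock neurons with state $\chi_t$, and abbreviate $\tilde v_t=(\chi_t-h(\bar z)\mathbf 1)/(\delta h'(\bar z))$.
> 2. Start from $\tilde v_{-1}=v_{-1}$ and $x_{-1}=h(g(-1))$.
> 3. Update by $\chi_t=h(\bar z\mathbf 1+\delta R\tilde v_{t-1})$ and $x_t=h(\beta+U\tilde v_{t-1}+Xx_{t-1})$.
> 4. Output $y_t[o]=\rho\big(\sum_{i\in I_o}x_t[i]-m_0\big)$.

Since $\tilde v_t$ is an affine function of $\chi_t$, this is a network of the form (2.1). It has $q\sum_{p\in\mathcal P}(p+4)$ neurons.

## 4 Full rank is enough

We say that $h$ satisfies condition **A1** if, on some open interval, one of the following holds:

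- $h$ is infinitely differentiable and is not a polynomial;
- $h$ is continuous and consists of two different polynomial pieces.

The first case covers tanh, the logistic function, softplus, GELU, SiLU, ELU and sine. The second covers ReLU, leaky ReLU, squared ReLU and hard tanh. In both cases a point $\bar z$ as in Construction 1 exists.

The first lemma says that the activation turns a single sinusoid into all harmonics. Its proof is in the appendix.

**Lemma 4.1.** *Suppose that $h$ satisfies **A1** and $p$ is an odd prime. There are $\beta_p$ and $a_p$ such that $h$ is $C^1$ near each $\gamma_p(j)$ and, for $k=1,\dots,p-1$,*
$$\sum_{j\in\mathbb Z/p}\zeta_p^{-jk}h(\gamma_p(j))\ne0,\qquad \sum_{j\in\mathbb Z/p}\zeta_p^{-jk}h'(\gamma_p(j))\ne0 .$$

Fix these waveforms, and set
$$K=\sum_{\substack{p,p'\in\mathcal P\\ p<p'}}(p-1)(p'-1),\qquad T=LK. \tag{4.1}$$

**Lemma 4.2.** *For each $o$, the matrix $D_o$ with rows $t=0,\dots,T-1$ has rank $T$.*

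**Proof.** Regard the columns of $D_o$ as sequences indexed by $t\in\mathbb Z$, and let $\mathcal V$ be their complex span. It suffices to show that $\mathcal V$ restricts onto $\mathbb C^T$.

For $H=h$ or $H=h'$, a change of summation index gives
$$\sum_j\zeta_p^{jk}H\big(g_{(p,o,j)}(t)\big)=\zeta_p^{k\,d_o(t)}\sum_j\zeta_p^{-jk}H(\gamma_p(j)).$$
By Lemma 4.1, the last sum is nonzero for $1\le k<p$. Let $p\neq p'$ be in $\mathcal P$. Let $\xi\ne1$ be a $p$-th root of unity and $\eta\ne1$ a $p'$-th root of unity. By the product form (3.2), $\mathcal V$ contains the $2q$ sequences
$$\eta^{o'}\,\xi^{d_o(t)}\eta^{d_{o'}(t-1)},\qquad \xi^{o'}\,\eta^{d_o(t)}\xi^{d_{o'}(t-1)},\qquad 0\le o'<q. \tag{4.2}$$
The constant prefactors are included for convenience. Since $d_o(t+L)=d_o(t)+1$, all these sequences lie in the $L$-dimensional space
$$E_{\xi\eta}=\{u: u(t+L)=\xi\eta\,u(t)\text{ for all }t\}.$$

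We claim that they span $E_{\xi\eta}$. Note that $d_{o'}(-1)=o'(L-1)-1$. The values of (4.2) at $t=0,\dots,L-1$ are therefore
$$\big(\eta^{o'L-1},\ \nu,\ \nu^2,\dots,\nu^{L-1}\big)\quad\text{with }\nu=\xi^o\eta^{o'},$$
$$\big(\xi^{o'L-1},\ \nu,\ \nu^2,\dots,\nu^{L-1}\big)\quad\text{with }\nu=\xi^{o'}\eta^{o}.$$
Because $p$ and $p'$ are distinct primes larger than $q$, the number $\xi^a\eta^{a'}$ determines the pair $(a,a')\in\{0,\dots,q-1\}^2$. So the nodes $\nu$ are distinct, except that the two with $o'=o$ coincide. This leaves $L-1$ distinct nonzero nodes. By Vandermonde's determinant, the vectors span the last $L-1$ coordinates.

The two vectors with $o'=o$ differ by $(\eta^{oL-1}-\xi^{oL-1})e_0$. This difference vanishes only if both powers equal $1$, that is, only if $pp'$ divides $oL-1$. But $0<|oL-1|<L^2<pp'$. The claim follows.

The product $\xi\eta$ has order $pp'$, and it determines $\{p,p'\}$ and $\{\xi,\eta\}$. Thus $\mathcal V$ contains $E_\omega$ for $K$ distinct numbers $\omega$. For each such $\omega$ and each $0\le s<L$, it contains the sequence that equals $\omega^\tau$ at times $L\tau+s$ and vanishes at other times. A second Vandermonde determinant shows that these sequences span all functions of $(\tau,s)$ with $0\le\tau<K$. ∎

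We now pass from the rank to arbitrary sequences.

**Theorem 4.3.** *Suppose that $h$ satisfies **A1**. Let $\mathcal P$ be a finite set of at least two primes larger than $2q$. If $n\ge q\sum_{p\in\mathcal P}(p+4)$, then*
$$\operatorname{cap}_h(n,q)\ \ge\ 2q\sum_{\substack{p,p'\in\mathcal P\\ p<p'}}(p-1)(p'-1).$$

**Proof.** Surplus neurons receive zero outgoing weights. Let $T$ be as in (4.1). Let $F_\delta(X)\in\mathbb R^{qT}$ collect the first $T$ outputs of Construction 1 with $\rho=1$. Let $F_0(X)$ collect the same outputs for the ideal system (3.1).

The clock obeys
$$\tilde v_t=\frac{h(\bar z\mathbf 1+\delta R\tilde v_{t-1})-h(\bar z)\mathbf 1}{\delta h'(\bar z)},$$
which does not involve $X$. By induction, $\tilde v_t\to v_t$ for every $t$ as $\delta\to0$. By (3.4) and the continuity of $h$, it follows that $F_\delta\to F_0$ uniformly on bounded sets of matrices $X$.

By (3.3), $F_0(0)=0$. By Lemma 4.1, $F_0$ is $C^1$ near $0$. Its derivative at $0$ is block diagonal with blocks $D_o$, so Lemma 4.2 provides a right inverse $B$. Choose first $r>0$ and then $\delta>0$ such that, whenever $\|u\|\le r$,
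$$\|F_0(Bu)-u\|\le r/4,\qquad \|F_\delta(Bu)-F_0(Bu)\|\le r/4 .$$

Given any $y\in\mathbb R^{qT}$, choose $\rho$ with $\|y\|/\rho\le r/2$. The continuous map
$$u\mapsto u-F_\delta(Bu)+y/\rho$$
sends the closed ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point $u$. Then $X=Bu$ satisfies $\rho F_\delta(X)=y$. ∎

**Remark 4.4.** Only $X$ and the gain $\rho$ depend on the target sequence. The clock, the drive and the initial state are fixed in advance.

**Remark 4.5.** Take $q=1$ and the 22 primes from 3 to 83. Then 960 neurons generate every real sequence of length 675,760. An acyclic graph on 960 neurons has at most 460,320 edges.

## 5 Capacity results

A suitable choice of primes makes Theorem 4.3 match the upper bound (2.2).

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every locally Lipschitz $h$ satisfying **A1**, every $n\ge2$ and every $1\le q\le n$,*
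$$\frac{n^2}{q}\left(1-C_0\Big(\frac{q^2}{n}+\sqrt{\frac{q\log n}{n}}\Big)\right)\ \le\ \operatorname{cap}_h(n,q)\ \le\ \frac{n^2+(q+2)n+q}{q}.$$
*In particular, $\operatorname{cap}_h(n,q)=(1+o(1))n^2/q$ whenever $q=o(\sqrt n)$.*

**Proof.** Put $m=n/q$. List the primes larger than $2q$ in increasing order. Let $\mathcal P$ be the longest initial segment with $\sum_{p\in\mathcal P}(p+4)\le m$, and let $Q$ be the next prime in the list.

If $Q>4q$, then $\mathcal P$ contains every prime in $(Q/2,Q)$. By the prime number theorem, these primes have sum at least a constant times $Q^2/\log Q$ once $Q$ is large. Their sum is at most $m$. Hence in all cases
$$Q=O\big(q+\sqrt{m\log n}\big).$$

Let $S=\sum_{p\in\mathcal P}(p-1)$. Maximality of $\mathcal P$ and $|\mathcal P|\le Q$ give
$$S\ge m-(Q+4)-5|\mathcal P|\ge m-8Q.$$
Suppose that $m>18Q$. Then $S>Q$, so $|\mathcal P|\ge2$, and Theorem 4.3 yields
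$$\operatorname{cap}_h(n,q)\ge q\Big(S^2-\sum_{p\in\mathcal P}(p-1)^2\Big)\ge qS(S-Q)\ge q(m-9Q)^2\ge qm^2\Big(1-\frac{18Q}{m}\Big).$$
If $m\le18Q$, the final bound holds trivially. Substituting the estimate for $Q$ proves the lower bound. The upper bound is (2.2). ∎

Theorem 5.1 leaves a lower-order gap. The gap disappears if we ask for an open set of sequences. For the rest of this section, $q=1$, so $P=n^2+3n+1$, and $h$ is real analytic on $\mathbb R$. We say that $h$ satisfies condition **A2** if

- the functions $1$, $h(z)$, $h'(z)$ and $zh'(z)$ are linearly independent.

This is a close relative of condition C1 in [3]. Solving the equation $(\alpha z+\beta)h'=\gamma h+\eta$ shows that the only analytic functions on $\mathbb R$ violating **A2** are
$$A(z+\beta)^k+B\quad(k=0,1,2,\dots)\qquad\text{and}\qquad Ae^{\gamma z}+B.$$

We first consider the whole infinite trajectory. Below, $\dot\theta$ is a tangent vector, and a dot marks the resulting first-order variation of any quantity.

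**Lemma 5.2.** *If $h$ satisfies **A2**, there is a parameter $\theta^*$ at which $\dot y_t=0$ for all $t\ge0$ implies $\dot\theta=0$.*

**Proof.** We use uncoupled neurons that relax to equilibrium at different rates. Since $h$ is not affine, there is a point $z^*$ with $h'(z^*)h''(z^*)\ne0$. Put $x^*=h(z^*)$ and
$$f(\xi)=h\big(z^*+\xi/h'(z^*)\big)-x^*=\xi+\kappa\xi^2+\cdots,\qquad\kappa\ne0.$$
For $\lambda_1,\dots,\lambda_n\in(0,1)$, take
$$W=\operatorname{diag}(\lambda_i)/h'(z^*),\qquad b[i]=z^*-W[i,i]x^*,\qquad C=\mathbf 1^T,\qquad c=0.$$
Then $\xi_t=x_t-x^*\mathbf 1$ satisfies $\xi_t[i]=f(\lambda_i\xi_{t-1}[i])$.

Koenigs' theorem [13, §8] says that an analytic germ with a fixed point of multiplier $0<|\mu|<1$ is analytically conjugate to multiplication by $\mu$. It gives a convergent series $K_\mu(u)=\sum_{a\ge1}k_a(\mu)u^a$ with $k_1=1$ and
$$K_\mu(\mu u)=f(\mu K_\mu(u)). \tag{5.1}$$
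Comparing coefficients shows that the $k_a$ are rational functions without poles in $(0,1)$, and that $k_2(\mu)=\kappa\mu/(\mu-1)$. Choose the initial state so that
$$\xi_t[i]=K_{\lambda_i}(u_i\lambda_i^t)\qquad(t\ge-1),$$
with all $u_i\ne0$ small. We require the $\lambda_i$ to be multiplicatively independent, which holds for almost every choice.

*Step 1: expanding the variation.* Set $\omega_{ij}=h'(z^*)\dot W[i,j]$ and $\alpha_i=h'(z^*)\big(\dot b[i]+x^*\sum_j\dot W[i,j]\big)$. Then
$$\dot x_t[i]=f'(\lambda_i\xi_{t-1}[i])\Big(\lambda_i\dot x_{t-1}[i]+\alpha_i+\sum_j\omega_{ij}\xi_{t-1}[j]\Big).$$
Fix $i$, and write $\mu=\lambda_i$ and $u=u_i$. Differentiating (5.1) gives
$$f'(\mu\xi_{t-1}[i])=K_\mu'(u\mu^t)/K'_\mu(u\mu^{t-1}).$$
So $\epsilon_t=\dot x_t[i]/K'_\mu(u\mu^t)$ satisfies a recursion with constant coefficient:
$$\epsilon_t=\mu\epsilon_{t-1}+\frac{\alpha_i+\sum_j\omega_{ij}K_{\lambda_j}(u_j\lambda_j^{t-1})}{K_\mu'(u\mu^{t-1})}. \tag{5.2}$$

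Expand the last term as a sum of exponentials $\nu^{t-1}$, with $\nu$ of the form $\mu^a\lambda_j^{a'}$. A term $\nu^{t-1}$ has the particular solution $\nu^t/(\nu-\mu)$ if $\nu\ne\mu$, and $t\mu^{t-1}$ if $\nu=\mu$. The homogeneous solutions are the multiples of $\mu^t$. The numbers $\nu$ accumulate only at $0$, so the nonzero denominators are bounded away from zero. For small $u_1,\dots,u_n$ we therefore obtain
$$\dot y_t=\sum_\nu(A_\nu+B_\nu t)\nu^t,\qquad\sum_\nu(|A_\nu|+|B_\nu|)<\infty .$$
If $\dot y_t=0$ for all $t$, then every coefficient vanishes. Otherwise the largest $\nu$ with a nonzero coefficient would dominate as $t\to\infty$.

*Step 2: the off-diagonal weights.* Write $1/K'_\mu(u)=\sum_{r\ge0}\ell_r(\mu)u^r$, and define
$$m_{a,a'}(\mu,\lambda)=k_{a'}(\lambda)\sum_{r=0}^{a}\frac{(a-r+1)\,k_{a-r+1}(\mu)\,\ell_r(\mu)}{\mu^r\lambda^{a'}-\mu}. \tag{5.3}$$
Let $i\ne j$ and $a,a'\ge1$. By multiplicative independence, the exponential $(\lambda_i^a\lambda_j^{a'})^t$ arises only from $\omega_{ij}$ and $\omega_{ji}$. By (5.2), its coefficient in $\dot y_t$ is
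$$u_i^au_j^{a'}\big(\omega_{ij}\,m_{a,a'}(\lambda_i,\lambda_j)+\omega_{ji}\,m_{a',a}(\lambda_j,\lambda_i)\big).$$
Taking $(a,a')=(1,1)$ and $(1,2)$ gives two linear equations for $\omega_{ij},\omega_{ji}$. Their determinant is $\Delta(\lambda_i,\lambda_j)$, where
$$\Delta(\mu,\lambda)=m_{1,1}(\mu,\lambda)\,m_{2,1}(\lambda,\mu)-m_{1,2}(\mu,\lambda)\,m_{1,1}(\lambda,\mu).$$

Since $\ell_0=1$ and $\ell_1=-2k_2$, formula (5.3) gives
$$m_{1,a'}(\mu,\lambda)=\frac{2\kappa\,k_{a'}(\lambda)\,\lambda^{a'}}{(\lambda^{a'}-\mu)(\lambda^{a'}-1)}.$$
Fix $\lambda\in(0,1)$ and let $\mu$ vary. The function $m_{1,2}(\mu,\lambda)$ has a pole at $\mu=\lambda^2$. Both $m_{1,1}(\mu,\lambda)$ and $m_{1,1}(\lambda,\mu)$ are finite and nonzero there. By (5.3), $m_{2,1}(\lambda,\mu)$ can have poles only at $\mu=\lambda$, $1$ and $1/\lambda$. So $\Delta$ has a pole at $\mu=\lambda^2$, and it is a nonzero rational function.

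We may thus also require $\Delta(\lambda_i,\lambda_j)\ne0$ for all $i\neq j$. Then $\dot W[i,j]=0$ whenever $i\ne j$.

*Step 3: the remaining parameters.* We now have
$$0=\dot y_t=\dot c+\sum_i\big(\dot x_t[i]+\dot C[i]x_t[i]\big),$$
and the $i$-th summand involves only the bases $\nu=\lambda_i^a$, $a\ge0$. Hence it equals a constant $\eta_i$ for $t\ge0$.

Fix $i$ and drop it from the notation, writing $w=W[i,i]$. Substitute $\dot x_t=\eta-\dot Cx_t$ into the linearization of (2.1). At the points $z=wx_{t-1}+b$, $t\ge1$, we get
$$\eta-\dot C\,h(z)=h'(z)\Big(w\eta+\dot b+(\dot w-w\dot C)\frac{z-b}{w}\Big).$$
These points are distinct and converge to $z^*$, so by analyticity the identity holds for all $z$. Condition **A2** gives $\eta=\dot C=0$, and then $\dot w=\dot b=0$.

Consequently $0=\dot x_0=h'(wx_{-1}+b)\,w\,\dot x_{-1}$. The factor $h'(wx_{-1}+b)$ is nonzero because $u_i$ is small, so $\dot x_{-1}=0$. This holds for every $i$, and finally $\dot c=0$. ∎

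**Theorem 5.3.** *Let $h$ be real analytic, $q=1$ and $P=n^2+3n+1$. If $h$ satisfies **A2**, then for almost every $\theta$,*
$$\operatorname{rank}DY_T(\theta)=\min\{T,P\}\qquad\text{for all }T .$$
*If $h$ violates **A2**, then $\operatorname{rank}DY_T(\theta)<P$ for all $\theta$ and $T$.*

**Proof.** Assume **A2**. We use the rank stabilization argument familiar from observability theory (compare [7]). Let $\Phi$ be the map on parameters that replaces $x_{-1}$ by $x_0$ and fixes everything else, so that $y_{t+1}=y_t\circ\Phi$. Its Jacobian determinant is
$$\det W\prod_ih'\big((Wx_{-1}+b)[i]\big),$$
which is nonzero almost everywhere. Hence preimages of null sets under $\Phi$ are null.

Let $T_0\le P$ be the least integer for which $dy_0\wedge\dots\wedge dy_{T_0}$ vanishes identically. By analyticity, $dy_0,\dots,dy_{T_0-1}$ are independent almost everywhere, and $dy_{T_0}$ then lies in their span. Pulling back by $\Phi^k$ shows that, almost everywhere,
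$$dy_{T_0+k}\in\operatorname{span}(dy_k,\dots,dy_{T_0+k-1})\qquad\text{for all }k\ge0.$$
So at almost every point all the $dy_t$ together span a space of dimension $T_0$.

By Lemma 5.2, some $P$ of the $dy_t$ are independent at $\theta^*$. By analyticity they are independent almost everywhere. Thus $T_0=P$, which proves the first assertion.

Now suppose that $(\alpha z+\beta)h'=\gamma h+\eta$, with coefficients not all zero. Consider the tangent vector
$$\dot W=\alpha e_1e_1^TW-\gamma We_1e_1^T,\qquad \dot b=(\alpha b[1]+\beta)e_1-\eta We_1,$$
$$\dot x_{-1}=(\gamma x_{-1}[1]+\eta)e_1,\qquad \dot C=-\gamma C[1]e_1^T,\qquad \dot c=-\eta C[1].$$
Write $z_t=Wx_{t-1}+b$. By induction on $t$,
$$\dot z_t=(\alpha z_t[1]+\beta)e_1,\qquad\dot x_t=(\gamma x_t[1]+\eta)e_1.$$
Hence $\dot y_t=0$ for all $t$. This tangent vector is nonzero for almost every $\theta$. All $P\times P$ minors of $DY_T$ therefore vanish almost everywhere, and by continuity everywhere. ∎

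The inverse function theorem and the dimension bound of Section 2 now give the exact threshold.

**Corollary 5.4.** *Let $h$ be real analytic and satisfy **A2**.*

1. *The scalar sequences of length $T$ generated by $n$ neurons contain a nonempty open set if and only if $T\le n^2+3n+1$.*
2. *Almost every network is locally determined by its first $n^2+3n+1$ outputs, and by no shorter initial segment.*

**Remark 5.5.** The gradient of the squared error $\frac12\|Y_T(\theta)-y\|^2$ is $DY_T(\theta)^T(Y_T(\theta)-y)$. As in [3], a stationary point at which the Jacobian has full row rank is an exact fit. Theorem 5.3 identifies the lengths for which full row rank is generic. It does not exclude stationary points in the exceptional null set.

**Remark 5.6.** Our results concern exact real arithmetic. Construction 1 uses weights of order $1/\delta$ and a large gain, and we give no bound on its conditioning. We have not determined the second-order term of $\operatorname{cap}_h(n,1)$. Theorem 5.1 also gives no lower bound for polynomial activations, or when $q$ is of order $\sqrt n$ or larger.

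## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 4.1

We drop the subscript $p$. Since $h$ is real, the sums for $k$ and $p-k$ are complex conjugates. It is enough to treat $1\le k\le(p-1)/2$.

*Smooth case.* Since $h$ is not a polynomial on the interval, $h^{((p+1)/2)}$ has no zero on some subinterval. By Rolle's theorem, each lower derivative has finitely many zeros there. Choose $\beta$ in this subinterval with
$$h^{(r)}(\beta)\ne0\qquad\text{for }1\le r\le(p+1)/2,$$
and take $a>0$. Then $\gamma(j)=\beta+\frac a2(\zeta^j+\zeta^{-j})$.

The power $(\zeta^j+\zeta^{-j})^r$ contains only the frequencies $-r,\dots,r$. For $r<k$, none of them is congruent to $k$ modulo $p$. For $r=k$, exactly one is, and its coefficient is $1$. Taylor's formula for $H=h$ or $H=h'$ gives
$$\sum_j\zeta^{-jk}H(\gamma(j))=\frac{p\,H^{(k)}(\beta)}{2^k\,k!}\,a^k+O(a^{k+1}).$$
All these sums are nonzero when $a$ is small enough.

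*Piecewise polynomial case.* Suppose that $h=h_-$ on $(z^*-r,z^*]$ and $h=h_+$ on $[z^*,z^*+r)$, where $h_-\ne h_+$ are polynomials. Their difference vanishes at $z^*$, so it is nonconstant.

Let $\mathcal O$ be the open set of $(\beta,a)\in\mathbb R\times\mathbb C$ for which $\gamma(0)\in(z^*,z^*+r)$ and all other $\gamma(j)$ lie in $(z^*-r,z^*)$. It is nonempty: take $a>0$ small and $\beta=z^*-a\vartheta$, where $\cos(2\pi/p)<\vartheta<1$. On $\mathcal O$, the function $h$ is smooth near every $\gamma(j)$, and each sum in the lemma has the form
$$G(\beta,a)+E(\gamma(0)),\qquad G(\beta,a)=\sum_j\zeta^{-jk}H(\gamma(j)).$$
Here $(H,E)$ is either $(h_-,\,h_+-h_-)$ or $(h_-',\,h_+'-h_-')$. In both cases $E$ is a nonzero real polynomial.

This expression is a polynomial in $(\beta,\operatorname{Re}a,\operatorname{Im}a)$. Suppose that it vanishes identically. Replacing $a$ by $\zeta a$ multiplies $G$ by $\zeta^k$ and replaces $\gamma(0)$ by $\gamma(1)$. We would then have
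$$E(\gamma(1))=\zeta^kE(\gamma(0))\qquad\text{for all }(\beta,a).$$
Since $p$ is odd, $\zeta^k$ is not real. This forces $E=0$, a contradiction.

We have finitely many nonzero polynomials, and they are simultaneously nonzero at almost every point of $\mathcal O$. Any such point proves the lemma. ∎
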